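\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Prediction intervals for the individual treatment effect with arbitrary error distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct prediction intervals for the individual treatment effect when the two potential outcomes are linked by an unobserved patient characteristic. The admissible dependence structures include independence, Gaussian copulas with non-negative correlation and frailty copulas. The error distributions are arbitrary and may change with the treatment and the covariates. Compared with the asymptotic theorem of \cite{krpl}, we dispense with Gaussianity, equal variances and consistency of the regression estimate. We obtain coverage conditional on the covariates, and in the Gaussian model of that theorem we recover the same limiting interval. For discrete covariates, or under a known smoothness bound, coverage holds in finite samples. The results rest on a sharp inequality that describes the least favorable dependence.
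\end{abstract}

\section{Introduction}

A randomized trial shows how a treatment performs on average. A new patient would rather know a range for his or her own gain, that is, for the difference between the outcome under treatment and the outcome under control. No participant reveals both outcomes. Any such range must therefore allow for every dependence between them that is considered possible.

\cite{krpl} proposed to predict each outcome separately and to subtract the two intervals. Their Theorem~1 uses the level $1-\alpha/2$ in each arm and is valid under any dependence, but the resulting interval is long. Their Theorem~3 uses the level $1-\alpha$ and shrinks the result by the factor $\sqrt2$. It gives asymptotic marginal coverage if the regression estimate is consistent and the two errors are jointly Gaussian with equal variances and non-negative correlation. The reasoning behind it is that unobserved characteristics move both outcomes in the same direction, so that independence should be the least favorable case. The authors suggest that their theorem may extend to other error distributions.

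Later work has followed two routes. The first leaves the dependence unrestricted. This is the setting of the conformal intervals of \cite{lei} and of the bounds of \cite{fan} and \cite{zhang}. The second restricts it. \cite{jonkers} prove consistency of convolution methods for independent errors. \cite{tao} prove asymptotic validity of an interval based on paired residuals, for errors that are independent of each other and of the covariates. \cite{bodik} allow unequal variances and a general lower bound on the correlation. They obtain asymptotic conditional coverage for elliptical outcomes, given consistent estimates of the conditional means and quantiles. \cite{frandsen} bound the distribution of the effect for arbitrary marginals, assuming that each outcome is stochastically increasing in the other. That assumption is too weak to recover the Gaussian interval, as Proposition~\ref{pr_tp} below shows.

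We show that the Gaussian theorem has a distribution-free extension with no loss in limiting length. We keep the idea of a shared unobserved characteristic, as a condition on the copula, and assume nothing about the marginal distributions. If the two errors have the same distribution, whatever it is, then independence is exactly the least favorable case. If their distributions differ, an explicit correction is needed, and it changes each tail level $\alpha/2$ by at most $\alpha^2/8$.

Section~\ref{sec_main} contains the main results. Theorem~\ref{th_ineq} is the underlying inequality, Theorems~\ref{th_finite} and~\ref{th_asym} give finite-sample and asymptotic coverage, and Theorem~\ref{th_opt} shows that the limiting endpoints are optimal in a class of models that includes all location-scale families. Section~\ref{sec_conf} gives a conformal variant for small samples. Section~\ref{sec_num} compares interval lengths, and Section~\ref{sec_disc} discusses limitations. Proofs are collected in the appendix.

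\section{Prediction intervals under latent dependence} \label{sec_main}

\subsection{Notation and definitions}

A patient has covariates $X\in\RR^d$ and real potential outcomes $Y(1)$ and $Y(-1)$. The treatment $T\in\{-1,1\}$ is independent of $(X,Y(1),Y(-1))$, with $0<\PP(T=1)<1$, and we observe $Y=Y(T)$. The dataset $D_n$ consists of $n$ independent copies $(X_i,Y_i,T_i)$ of $(X,Y,T)$. For a new patient and $\alpha\in(0,1)$, we want to predict
\[
\tau=Y(1)-Y(-1)
\]
at level $1-\alpha$. Let $Q_t(\cdot|x)$ be the quantile function of $Y(t)$ given $X=x$. When the conditional mean $f(x,t)$ exists, we call $Y(t)-f(X,t)$ the error, but no moments are required.

For probability measures on $(0,1)$, the likelihood ratio order $\mu\le_{\rm lr}\nu$ means that $d\nu/d(\mu+\nu)$ has a non-decreasing version.

\begin{definition} \label{def_factor}
A distribution on $(0,1)^2$ with uniform marginals is a factor copula if it has the form $\int\mu_u\otimes\mu_u\,\pi(du)$, where $\pi$ is a probability measure, $(\mu_u)$ is a Markov kernel, and any two of the $\mu_u$ are comparable in the likelihood ratio order. Let $\mathcal K$ be the set of mixtures of factor copulas.

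The outcomes are latently dependent if, given $X=x$, the pair $(Y(1),Y(-1))$ is distributed as $(Q_1(\xi_1|x),Q_{-1}(\xi_2|x))$, where the distribution of $(\xi_1,\xi_2)$ belongs to $\mathcal K$.
\end{definition}

Thus the patient's two ranks are i.i.d.\ given a latent characteristic $u$. Latent variable models with this ordering are classical; see \cite{holland}. The copula is unknown and may vary with $x$. The following models are covered.
\begin{enumerate}[(i)]
\item Conditional independence, where every $\mu_u$ is uniform, and rank invariance, where $\mu_u$ is the point mass at $u$.
\item Random-effects models $Y(t)=g_t(X,U+\varepsilon_t)$, with $g_t$ non-decreasing in its second argument. Given $X$, the effect $U$ has an arbitrary distribution, and $\varepsilon_1,\varepsilon_{-1}$ are i.i.d., independent of $U$, with a log-concave density. The ordering holds because shifts of a log-concave density have monotone likelihood ratios. Together with (i), this includes every bivariate Gaussian error with non-negative correlation, whether or not the variances agree.
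\item Frailty models \citep{marshall}, where $\mu_u((0,s])=e^{-u\varphi(s)}$ for $u>0$ and $\varphi$ is the inverse of the Laplace transform of $\pi$. These include the positively dependent Clayton, Gumbel and Frank copulas.
\end{enumerate}
In particular, the models of Theorems~2 and~3 of \cite{krpl} are special cases.

\begin{definition} \label{def_H}
Let $a:(0,1)\to(-\infty,\infty]$ and $b:(0,1)\to[-\infty,\infty)$ be non-decreasing, and let $\xi,\xi'$ be independent and uniform on $(0,1)$. For $c\in\RR$, set
\begin{align*}
I(c)&=\PP\big(a(\xi)-b(\xi')\le c\big),\\
R(c)&=\PP\big(a(\xi)-b(\xi)\le c\big),\\
S(c)&=\PP\big(a(\xi\vee\xi')-b(\xi\wedge\xi')\le c\big),
\end{align*}
and
\[
H_{a,b}(c)=\frac12\left(R(c)+\frac{S(c)}{R(c)}\right),
\]
with $H_{a,b}(c)=0$ if $R(c)=0$.
\end{definition}

If $a$ and $b$ are the quantile functions of the two arms, then $I$ and $R$ are the distribution functions of the effect under independence and under rank invariance. All four functions depend on the marginals only and can be estimated from a trial.

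To do so, let $\hat f(x,t)$ be any regression estimate computed from a separate training sample. The choice $\hat f=0$ is allowed. Fix a countable partition of $\RR^d$ into Borel sets, called cells, and let $C$ be the cell containing $X$. For each patient with $X_i\in C$, define the adjusted outcome
\[
\tilde Y_i=Y_i-\hat f(X_i,T_i)+\hat f(X,T_i).
\]
Let $m_t$ be the number of these patients in arm $t$, let $\hat G_t$ be the empirical distribution function of their adjusted outcomes, and put $m=\min(m_1,m_{-1})$. For $s\in\RR$, let $\hat Q_t(s)=\inf\{y\in\RR:\hat G_t(y)\ge s\}$, where $\inf\emptyset=\infty$.

\begin{definition} \label{def_int}
Set $\epsilon=\sqrt{\log(2m)/(2m)}$, $a_t(s)=\hat Q_t(s+\epsilon)$ and $b_t(s)=\hat Q_t(s-\epsilon)$. For $t\in\{-1,1\}$, let
\[
\hat c_t=\inf\big\{c\in\RR: H_{a_t,b_{-t}}(c)\ge 1-\alpha/2+1/m\big\},
\]
with $\hat c_t=\infty$ if $m=0$. For a margin $\delta\ge0$, the prediction interval is
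\[
\Gamma_{D_n}(X)=[-\hat c_{-1}-\delta,\ \hat c_1+\delta].
\]
\end{definition}

Since $a_t$ and $b_t$ are step functions, $H_{a_t,b_{-t}}$ is computed from finite sums.

\subsection{Theoretical results}

\begin{theorem} \label{th_ineq}
Let $a,b$ be as in Definition~\ref{def_H} and let $c\in\RR$.
\begin{enumerate}[(a)]
\item If the distribution of $(\xi_1,\xi_2)$ belongs to $\mathcal K$, then
\[
\PP\big(a(\xi_1)-b(\xi_2)\le c\big)\ \ge\ H_{a,b}(c).
\]
\item If $N=\{s:a(s)-b(s)\le c\}$ is an interval or empty, then some factor copula attains equality.
\item We have $\sqrt{(2I(c)-1)_+}\le H_{a,b}(c)\le I(c)$. If $R(c)=1$, then $H_{a,b}(c)=I(c)$.
\end{enumerate}
\end{theorem}

The copula in (b) makes the ranks independent on $N$ and equal outside $N$. The case $a=b$ is worth stating separately. Let $V$ and $W$ have the same distribution and a copula in $\mathcal K$, and let $W'$ be a copy of $W$ that is independent of $V$. Then $R(c)=1$ for $c\ge0$, and adding the bounds for the two tails gives
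\begin{equation} \label{eq_peak}
\PP(|V-W|>c)\ \le\ \PP(|V-W'|>c)\qquad\text{for all }c\ge0.
\end{equation}
Comparing exchangeable pairs by the size of their difference goes back at least to \cite{shaked}. In the untransformed additive model $V=U+\varepsilon_1$, $W=U+\varepsilon_{-1}$ of (ii), inequality \eqref{eq_peak} follows from the theorem of \cite{anderson}. Here the marginal distribution may be skewed, multimodal, heavy-tailed or discrete, and no additive structure is needed.

The usual notions of positive dependence do not imply \eqref{eq_peak}, even for Gaussian marginals.

\begin{proposition} \label{pr_tp}
For every $c>0$ there is a pair $(V,W)$ with standard normal marginals and a density that is totally positive of order two, for which \eqref{eq_peak} fails at $c$.
\end{proposition}

Total positivity implies mutual stochastic increasingness, positive quadrant dependence and non-negative correlation. Hence none of these conditions can replace Definition~\ref{def_factor} without lengthening the Gaussian interval.

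The first coverage result holds for every sample size.

\begin{theorem} \label{th_finite}
Let the outcomes be latently dependent. Suppose that
\begin{equation} \label{eq_cell}
\big|\{Q_t(s|x)-\hat f(x,t)\}-\{Q_t(s|x')-\hat f(x',t)\}\big|\le\delta/2
\end{equation}
for both $t$, all $s\in(0,1)$ and all $x,x'$ in a common cell of positive probability. Then, for all $n$,
\[
\PP\big(\tau\in\Gamma_{D_n}(X)\mid X\big)\ge1-\alpha\quad\text{almost surely}.
\]
\end{theorem}

For discrete covariates, each value can be given its own cell, and \eqref{eq_cell} holds with $\delta=0$. If the conditional quantiles are $L$-Lipschitz in $x$ and the cells have diameter at most $h$, it holds with $\hat f=0$ and $\delta=2Lh$.

The asymptotic result needs no smoothness. Write $H_{x,t}$ for $H_{a,b}$ with $a=Q_t(\cdot|x)$ and $b=Q_{-t}(\cdot|x)$. This is a distribution function by Lemma~\ref{le_H}, and we set
\[
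c_t(x)=\min\{c:H_{x,t}(c)\ge1-\alpha/2\}.
\]
Let $\mathcal F_n$ be the $\sigma$-algebra generated by $X$, $D_n$ and the training sample.

\begin{theorem} \label{th_asym}
Let the outcomes be latently dependent. Suppose that $\hat f(X,t)\to f^*(X,t)$ in probability for both $t$, where $f^*$ is any measurable real function. Assume one of the following:
\begin{enumerate}[(i)]
\item the cells form a grid of cubes of side $h_n$, with $h_n\to0$ and $nh_n^d\to\infty$;
\item there is a single cell, and $Y(t)-f^*(X,t)$ is independent of $X$ for each $t$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[(a)]
\item Suppose that $\delta>0$ is fixed, or that $\PP(t\tau=c_t(X))=0$ for both $t$. Then
\[
\PP(t\tau>\hat c_t+\delta\mid\mathcal F_n)\le\alpha/2+o_P(1),\qquad t\in\{-1,1\}.
\]
In particular, $\liminf_{n}\PP(\tau\in\Gamma_{D_n}(X))\ge1-\alpha$.
\item If, almost surely, $H_{X,t}(c)>1-\alpha/2$ for all $c>c_t(X)$, then $\hat c_t\to c_t(X)$ in probability.
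\end{enumerate}
Both statements remain true if $\epsilon$ and $1/m$ are replaced by $0$ in Definition~\ref{def_int}.
\end{theorem}

In case (i), the limit $f^*$ need not be the regression function. Case (ii) shows that no localization is needed when the estimate is consistent and the error distributions do not depend on $X$.

Suppose that the two errors have the same conditional distribution. Then $R$ jumps from $0$ to $1$ at the conditional mean effect. By Theorem~\ref{th_ineq}(c), $[-c_{-1}(x),c_1(x)]$ is the equal-tailed interval of an oracle who knows the marginals and knows that the errors are independent. In the model of Theorem~3 of \cite{krpl}, with error variance $\sigma^2(x)>0$, both (a) and (b) apply with $\delta=0$, and the limit is
\[
f(x,1)-f(x,-1)\ \pm\ \sqrt2\,\sigma(x)\,\Phi^{-1}(1-\alpha/2).
\]
This is the interval that their rule produces from the exact conditional intervals of the two arms. For arbitrary marginals, Theorem~\ref{th_ineq}(c) places $c_t(x)$ between the quantiles of $I$ of orders $1-\alpha/2$ and $1-\alpha/2+\alpha^2/8$.

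The next result shows that the limiting endpoints cannot be moved inwards.

\begin{theorem} \label{th_opt}
Fix the distribution of $(X,Y,T)$, and suppose that $Q_1(\cdot|x)-Q_{-1}(\cdot|x)$ is monotone for almost every $x$. Let $t\in\{-1,1\}$ and let $\tilde c_n$ be $\mathcal F_n$-measurable. Suppose that $\PP(t\tau>\tilde c_n\mid\mathcal F_n)\le\alpha/2+o_P(1)$ in every latently dependent model with this observable distribution. Then $\PP(\tilde c_n\le c_t(X)-\gamma)\to0$ for every $\gamma>0$.
\end{theorem}

The monotonicity condition holds whenever, given $X$, the two outcomes belong to a common location-scale family.

\section{Conformal prediction intervals for small cells} \label{sec_conf}

The correction $\epsilon$ in Definition~\ref{def_int} vanishes in the limit, but it is conservative unless the cells are very large. For small cells, we use Theorem~\ref{th_ineq}(c) to adjust the rank in a conformal interval. The construction combines calibration within categories \citep{vovk} with the pairing of residuals used by \cite{tao}.

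Pair the first $m$ treated patients in $C$ with the first $m$ controls in $C$. Let $Z_j$ be the treated minus the control adjusted outcome in pair $j$. Denote the order statistics by $Z_{(j)}$, with $Z_{(0)}=-\infty$ and $Z_{(m+1)}=\infty$. Let $r$ be the largest non-negative integer such that
\begin{equation} \label{eq_rank}
\int_0^1\PP\big(\mathrm{Binom}(m,p-p^2/2)<r\big)\,dp\le\alpha/2.
\end{equation}

\begin{theorem} \label{th_conf}
Under the assumptions of Theorem~\ref{th_finite}, for all $n$,
\[
\PP\big(Z_{(r)}-\delta\le\tau\le Z_{(m+1-r)}+\delta\mid X\big)\ge1-\alpha\quad\text{almost surely}.
\]
Moreover, $r/m\to\alpha/2-\alpha^2/8$ as $m\to\infty$.
\end{theorem}

Without the term $p^2/2$, the integral in \eqref{eq_rank} would be $r/(m+1)$, the usual conformal error probability. For $\alpha=0.1$, the adjustment lowers the limiting tail level from $0.05$ to $0.04875$. With Gaussian errors of any variances, this lengthens the interval by less than $0.8\%$.

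Theorems~\ref{th_finite} and~\ref{th_conf} apply in particular to conditionally independent errors. For that case, Theorem~2 of \cite{krpl} states that the marginal level $\sqrt{1-\alpha}$ in each arm suffices. This is not correct without further conditions. Let $\gamma=1-\sqrt{1-\alpha}<1/2$, let $X$ be uniform on $(0,1)$, and set $Y(1)=\one\{X<\gamma\}$ and $Y(-1)=\one\{X>1-\gamma\}$. Both errors vanish, and the interval $\{0\}$ has level $1-\gamma$ in each arm. However, $\PP(\tau=0)=1-2\gamma<1-\alpha$.

\section{Numerical comparison} \label{sec_num}

Table~\ref{tab} reports limiting values for $\alpha=0.1$, computed from formulas and not by simulation. The regression function is known, there is one cell, and $\delta=0$. Both errors have the same distribution, with variance one. For independent errors, the probability that their difference exceeds $c$ in absolute value is
\[
2\Phi(-c/\sqrt2),\qquad (1+c/\sqrt2)e^{-\sqrt2c},\qquad (1-c/\sqrt{12})_+^2,\qquad e^{-c}
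\]
in the four rows, respectively. The Bonferroni rule and the $\sqrt2$ rule are those of Theorems~1 and~3 of \cite{krpl}. We apply them to the shortest exact intervals of the two arms, which we center in the uniform case.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Errors & Bonferroni & $\sqrt2$ rule & Definition~\ref{def_int} & Theorem~\ref{th_conf}\\
\hline
Gaussian & 3.92 & 2.33 (0.900) & 2.33 & 2.34\\
Laplace & 4.24 & 2.30 (0.899) & 2.31 & 2.34\\
Uniform & 3.29 & 2.20 (0.868) & 2.37 & 2.38\\
Exponential & 3.00 & 1.63 (0.804) & 2.30 & 2.33\\
\hline
\end{tabular}
\caption{Limiting half-lengths. The coverage of the $\sqrt2$ rule under independence is in parentheses. The other intervals have coverage at least $0.9$ for every copula in $\mathcal K$.} \label{tab}
\end{table}

The $\sqrt2$ rule is almost correct for Laplace errors, in agreement with the simulations of \cite{krpl}. It undercovers clearly for uniform and for centered exponential errors. The interval of Definition~\ref{def_int} keeps the nominal level and is $23\%$ to $45\%$ shorter than the Bonferroni interval.

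\section{Discussion} \label{sec_disc}

In the Gaussian model, calibrating under independence is safe because positive correlation reduces the variance of the difference. Theorem~\ref{th_ineq} shows that the conclusion depends only on the latent structure when the two error distributions agree, and it gives the required correction when they do not.

The inequality also applies conditionally on part of the latent characteristic. A standard Gaussian pair with correlation $\rho\ge\rho_0\ge0$ can be written as a common term of variance $\rho_0$ plus an independent Gaussian pair with non-negative correlation. Applying \eqref{eq_peak} given the common term shows that, for a Gaussian copula and any common marginal, $|V-W|$ decreases stochastically in $\rho\in[0,1]$. Lower bounds on the correlation, as advocated by \cite{bodik}, therefore remain useful outside the elliptical family.

Some limitations remain. Like every restriction on the copula of the potential outcomes, Definition~\ref{def_factor} cannot be checked from the trial. It requires an exchangeable copula, and it does not cover a shared random scale, as in the bivariate $t$ distribution. Our finite-sample guarantees for continuous covariates need a known $\delta$, and convergence in case (i) of Theorem~\ref{th_asym} may be slow in high dimensions. Finally, the bound of Theorem~\ref{th_ineq} is valid for all marginals, but we have proved it sharp only in the cases described in (b) and (c).

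\begin{appendices}

\section{Proofs of the results}

\subsection{Proofs of Theorem \ref{th_ineq} and Proposition \ref{pr_tp}}

For a bounded measurable function $B$ on $(0,1)^2$, write $B(\mu,\nu)=\iint B\,d\mu\,d\nu$. The indicator of a band around the diagonal need not be a positive semidefinite kernel. The following lemma shows that its quadratic form is nevertheless non-negative in the directions we need.

\begin{lemma} \label{le_band}
Let $B:(0,1)^2\to\{0,1\}$ be symmetric and measurable, with $B(x,y)\le B(x',y')$ whenever $x\le x'\le y'\le y$. If $\mu\le_{\rm lr}\nu$, then
\[
2B(\mu,\nu)\le B(\mu,\mu)+B(\nu,\nu).
\]
\end{lemma}

\begin{proof}
Assume $\mu\ne\nu$, and let $g$ be a non-decreasing version of $d\nu/d(\mu+\nu)$. The signed measure $\nu-\mu$ has total mass zero and density $2g-1$. Hence $\nu-\mu=\kappa(\lambda_+-\lambda_-)$, where $\kappa>0$ and $\lambda_-,\lambda_+$ are probability measures concentrated on $\{g<1/2\}$ and $\{g>1/2\}$, respectively. The first of these sets lies to the left of the second.

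Let $V,V'\sim\lambda_-$ and $W,W'\sim\lambda_+$ be independent, and suppose that $B(V,W)=B(V',W')=1$. The segment between $V$ and $V'$ is contained in whichever of $[V,W]$ and $[V',W']$ starts further left. The segment between $W$ and $W'$ is contained in whichever ends further right. Thus $B(V,V')=B(W,W')=1$. Taking probabilities gives
\[
B(\lambda_-,\lambda_+)^2\le B(\lambda_-,\lambda_-)\,B(\lambda_+,\lambda_+).
\]
By the inequality of arithmetic and geometric means,
\begin{align*}
&B(\mu,\mu)+B(\nu,\nu)-2B(\mu,\nu)\\
&\qquad=\kappa^2\{B(\lambda_-,\lambda_-)+B(\lambda_+,\lambda_+)-2B(\lambda_-,\lambda_+)\}\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_ineq}]
We omit the argument $c$. The function $k(x,y)=\one\{a(x)-b(y)\le c\}$ is non-increasing in $x$ and non-decreasing in $y$. The set $N=\{x:k(x,x)=1\}$ has measure $R$. Put $B(x,y)=k(x\vee y,x\wedge y)$. This function satisfies the assumptions of Lemma~\ref{le_band}, vanishes outside $N^2$ and has integral $S$. Furthermore,
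\begin{equation} \label{eq_sym}
k(x,y)+k(y,x)=k(x\wedge y,x\vee y)+B(x,y),
\end{equation}
and the first term on the right equals $1$ whenever $x\in N$ or $y\in N$.

(a) The claim is linear in the copula, so it suffices to treat a factor copula. We may assume $R>0$. Set $p_u=\mu_u(N)$. If $p_u>0$, let $\tilde\mu_u$ be $\mu_u$ conditioned on $N$. Conditioning preserves the likelihood ratio order, because the function $g$ for the pair $\mu_u\le_{\rm lr}\mu_v$ is replaced by
\[
\frac{g/p_v}{g/p_v+(1-g)/p_u},
\]
which is an increasing function of $g$. Let $\beta(u,v)=B(\tilde\mu_u,\tilde\mu_v)$, with $\beta(u,v)=0$ if $p_up_v=0$. Since $\int\mu_u\,\pi(du)$ is the uniform distribution,
\[
\int p_u\,\pi(du)=R,\qquad \iint p_up_v\,\beta(u,v)\,\pi(du)\pi(dv)=S.
\]
Lemma~\ref{le_band} gives $2\beta(u,v)\le\beta(u,u)+\beta(v,v)$. Multiplying by $p_up_v$ and integrating yields
\begin{equation} \label{eq_avg}
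S\le R\int p_u\,\beta(u,u)\,\pi(du).
\end{equation}
On the other hand, \eqref{eq_sym} and $\beta\le1$ give
\begin{align*}
2k(\mu_u,\mu_u)&\ge 1-(1-p_u)^2+p_u^2\beta(u,u)\\
&=p_u+p_u(1-p_u)+p_u^2\beta(u,u)\ \ge\ p_u+p_u\beta(u,u).
\end{align*}
Integrating over $u$ and using \eqref{eq_avg}, we obtain $2\PP(a(\xi_1)-b(\xi_2)\le c)\ge R+S/R$.

(b) If $R=0$, rank invariance attains equality. Otherwise let $\pi$ be uniform on $(0,1)$. Let $\mu_u$ be uniform on $N$ if $u\in N$, and the point mass at $u$ if $u\notin N$. Because $N$ is an interval, any two distinct measures in this family are concentrated on disjoint sets, one to the left of the other. They therefore define a factor copula. The point masses contribute nothing to the probability in (a). By \eqref{eq_sym}, that probability is
\[
\frac1R\iint_{N^2}k(x,y)\,dx\,dy=\frac{R^2+S}{2R}=H_{a,b}.
\]

(c) Integrating \eqref{eq_sym} gives $2I\le1+S$, with equality if $R=1$. In that case $H_{a,b}=(1+S)/2=I$. In general, $H_{a,b}\ge\sqrt S\ge\sqrt{(2I-1)_+}$, where we use that $S=0$ if $R=0$. The bound $H_{a,b}\le I$ is (a) for the independence copula.
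\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_tp}]
Let $M=\{(x,y):|\Phi^{-1}(x)-\Phi^{-1}(y)|>c\}$, and let $\ell(x)$ be the measure of its section at $x$. We have $\int\ell<1$, and $\ell(x)\to1$ as $x\to1$. We can therefore choose $s<1$ such that $\phi(x)=\one\{x>s\}-(1-s)$ satisfies $\int\phi\ell>0$. For $\eta\in(0,1)$, put $\psi(y)=\eta-\one\{y\le\eta\}$.

The functions $\phi$ and $\psi$ are non-decreasing, have mean zero and are smaller than $1$ in absolute value. Thus $q(x,y)=1+\phi(x)\psi(y)$ is a copula density. It is totally positive of order two, since for $x<x'$ and $y<y'$,
\[
q(x,y)q(x',y')-q(x,y')q(x',y)=\{\phi(x')-\phi(x)\}\{\psi(y')-\psi(y)\}\ge0.
\]
For each $x$, the section of $M$ contains $(0,\eta]$ when $\eta$ is small. By dominated convergence,
\[
\frac1\eta\iint_M(q-1)\ \longrightarrow\ \int\phi\ell-\int\phi=\int\phi\ell>0\qquad(\eta\to0).
\]
For small $\eta$, the set $M$ is thus more probable under $q$ than under independence. Applying $\Phi^{-1}$ to both coordinates gives the required pair.
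\end{proof}

\subsection{Proofs of Theorems \ref{th_finite} and \ref{th_conf}}

We first collect the properties of $H_{a,b}$ that are used in the remaining proofs.

\begin{lemma} \label{le_H}
The function $H_{a,b}$ is non-decreasing and right-continuous, with values in $[0,1]$. If $a$ and $b$ are real-valued, it is a distribution function. If in addition $a_n,b_n$ are as in Definition~\ref{def_H} and converge to $a,b$ almost everywhere, then for $c\in\RR$ and $\gamma>0$,
\[
H_{a,b}(c-\gamma)\le\liminf_n H_{a_n,b_n}(c)\le\limsup_n H_{a_n,b_n}(c)\le H_{a,b}(c).
\]
\end{lemma}

\begin{proof}
We have $S\le R^2$, because $B$ vanishes outside $N^2$. Consider $\omega(v,w)=(v+w/v)/2$, with $\omega(0,0)=0$, on the compact set $\{0\le v\le1,\ 0\le w\le v^2\}$. Since $0\le\omega\le v$, this function is continuous. It is non-decreasing in the componentwise order, as one sees by increasing first $v$ and then $w$. Now $H_{a,b}=\omega(R,S)$, so the first two claims follow from the corresponding properties of $R$ and $S$. By Fatou's lemma, every limit point of $(R_n(c),S_n(c))$ lies componentwise between $(R(c-\gamma),S(c-\gamma))$ and $(R(c),S(c))$. This gives the last claim.
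\end{proof}

Let $\mathcal G$ be generated by the training sample, $X$, the treatments $T_i$ and the indicators $\one\{X_i\in C\}$. Given $\mathcal G$, the adjusted outcomes are independent of each other and of the new patient's outcomes. Those in arm $t$ have a common distribution function $\bar G_t$. It is a mixture, over $x'\in C$, of the distributions with quantile functions
\[
Q_t(\cdot|x')-\hat f(x',t)+\hat f(X,t).
\]
Under \eqref{eq_cell}, each of these functions is within $\delta/2$ of $Q_t(\cdot|X)$. Mixing preserves stochastic bounds, so the quantile function $\bar Q_t$ of $\bar G_t$ then satisfies
\begin{equation} \label{eq_mix}
|\bar Q_t(s)-Q_t(s|X)|\le\delta/2,\qquad s\in(0,1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th_finite}]
Fix $t$ and condition on $\mathcal G$. It suffices to show that $t\tau>\hat c_t+\delta$ has probability at most $\alpha/2$. If $m<2/\alpha$, then $\hat c_t=\infty$, so assume $m\ge2/\alpha$.

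We use the inequality of \cite{massart}. If $\hat G$ is the empirical distribution function of $j$ independent observations from $G$, then each of $\sup(\hat G-G)$ and $\sup(G-\hat G)$ exceeds $\epsilon$ with probability at most $e^{-2j\epsilon^2}$, provided this bound is at most $1/2$. Hence the event
\[
E=\{\hat G_t\le\bar G_t+\epsilon\ \text{ and }\ \hat G_{-t}\ge\bar G_{-t}-\epsilon\ \text{ on }\RR\}
\]
has probability at least $1-1/m$. On $E$ we have $a_t\ge\bar Q_t$ and $b_{-t}\le\bar Q_{-t}$. Together with \eqref{eq_mix}, this gives
\[
Q_t(x|X)-Q_{-t}(y|X)\le a_t(x)-b_{-t}(y)+\delta,\qquad x,y\in(0,1).
\]
Copulas in $\mathcal K$ are exchangeable. Therefore, given $\mathcal F_n$, the variable $t\tau$ is distributed as $Q_t(\xi_1|X)-Q_{-t}(\xi_2|X)$ with a copula in $\mathcal K$, for either value of $t$. On $E$, Theorem~\ref{th_ineq}(a) yields
\[
\PP(t\tau\le c+\delta\mid\mathcal F_n)\ge H_{a_t,b_{-t}}(c),\qquad c\in\RR.
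\]
Note that $\hat c_t>-\infty$, since $a_t(x)-b_{-t}(y)$ is bounded below. If $\hat c_t$ is finite, take $c=\hat c_t$ and use right-continuity. In either case, $\PP(t\tau>\hat c_t+\delta\mid\mathcal F_n)\le\alpha/2-1/m$ on $E$. Adding the probability of the complement of $E$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_conf}]
Condition on $\mathcal G$. Put $\chi(p)=p-p^2/2$ and $P(c)=\PP(\tau\ge c\mid X)$. Let $Z^*$ be the difference of independent draws from the conditional distributions of $Y(1)$ and $Y(-1)$ given $X$. By Theorem~\ref{th_ineq}(a) and (c),
\[
\PP(\tau\le c)^2\ge2\PP(Z^*\le c)-1.
\]
Taking left limits and rearranging gives $\PP(Z^*\ge c)\ge\chi(P(c))$. By \eqref{eq_mix}, $Z_j+\delta$ is stochastically at least as large as $Z^*$. Thus $\PP(Z_j+\delta\ge c)\ge\chi(P(c))$.

The event $\tau>Z_{(m+1-r)}+\delta$ occurs exactly when fewer than $r$ of the $Z_j+\delta$ are at least $\tau$. The $Z_j$ are i.i.d.\ and independent of $\tau$. The probability of this event is therefore at most $\mathbb E\,w(P(\tau))$, where
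\[
w(p)=\PP\big(\mathrm{Binom}(m,\chi(p))<r\big).
\]
The function $w$ is non-increasing, and $\PP(P(\tau)\le p)\le p$ for all $p\in[0,1]$. Hence $\mathbb E\,w(P(\tau))\le\int_0^1w\le\alpha/2$. Interchanging the arms gives the same bound for the lower tail.

Finally, let $\theta\in(0,1/2)$. By the law of large numbers and dominated convergence, the integral in \eqref{eq_rank} with $\lfloor\theta m\rfloor$ in place of $r$ converges to $\chi^{-1}(\theta)$. The integral is non-decreasing in $r$, so $r/m\to\chi(\alpha/2)$.
\end{proof}

\subsection{Proofs of Theorems \ref{th_asym} and \ref{th_opt}}

The next lemma is a universal consistency statement of the kind introduced by \cite{stone}. Let $d_{\rm BL}$ be the bounded Lipschitz metric, defined by test functions that are $1$-Lipschitz and bounded by $1$. It metrizes weak convergence and is separable, translation invariant and convex in each argument. A shift by $z$ moves a distribution by at most $2\wedge|z|$.

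\begin{lemma} \label{le_cons}
Let $G_t(\cdot|x)$ be the distribution of $Y(t)$ given $X=x$. Under the assumptions of Theorem~\ref{th_asym}, $m\to\infty$ and $d_{\rm BL}(\hat G_t,G_t(\cdot|X))\to0$ in probability.
\end{lemma}

\begin{proof}
Let $P_X$ be the distribution of $X$. Given $X$, the count $m_t$ is binomial with parameters $n$ and $\PP(T=t)P_X(C)$. In case (i), counting the cubes that meet $[-K,K]^d$ gives
\[
\PP(nP_X(C)\le M)\le\PP(\|X\|_\infty>K)+\frac{M(2K/h_n+2)^d}{n}
\]
for all $K,M>0$. Thus $nP_X(C)\to\infty$ in probability. This is also true in case (ii), and $m\to\infty$ follows. By the Glivenko--Cantelli theorem, which holds uniformly over distributions, $\sup|\hat G_t-\bar G_t|\to0$ in probability. It remains to show that $\bar G_t$ converges weakly to $G_t(\cdot|X)$ in probability.

Given $X$ and the training sample, draw $X'$ from $P_X$ conditioned on $C$. Then $X'$ has distribution $P_X$ and is independent of the training sample. Let $L_t(x)$ be the distribution of $Y(t)-f^*(x,t)$ given $X=x$. The properties of $d_{\rm BL}$ listed above imply
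\begin{align*}
\mathbb E\,d_{\rm BL}(\bar G_t,G_t(\cdot|X))\le{}&\mathbb E\,d_{\rm BL}(L_t(X'),L_t(X))\\
&+2\,\mathbb E\big[2\wedge|\hat f(X,t)-f^*(X,t)|\big].
\end{align*}
The last term tends to zero by assumption. In case (ii), the first term on the right is zero. In case (i), fix $\eta>0$. By Lusin's theorem, $L_t$ is uniformly continuous on a compact set of $P_X$-measure at least $1-\eta$. Both $X$ and $X'$ lie in this set with probability at least $1-2\eta$, and $\|X-X'\|\le\sqrt d\,h_n$. The upper limit of the first term is therefore at most $4\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_asym}]
By Lemma~\ref{le_cons}, every subsequence has a further subsequence along which, almost surely, $m\to\infty$ and $\hat G_t$ converges weakly to $G_t(\cdot|X)$ for both $t$. It suffices to prove the claims almost surely along such a subsequence.

Since $\epsilon\to0$, both $a_t$ and $b_t$ converge to $Q_t(\cdot|X)$ at its continuity points, and hence almost everywhere. If $c<c_t(X)$, then $H_{X,t}(c)<1-\alpha/2$. By Lemma~\ref{le_H}, we eventually have $H_{a_t,b_{-t}}(c)<1-\alpha/2$ and so $\hat c_t\ge c$. This shows that
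\begin{equation} \label{eq_liminf}
\liminf\hat c_t\ge c_t(X).
\end{equation}

(a) Theorem~\ref{th_ineq}(a) gives $\PP(t\tau>c_t(X)\mid X)\le\alpha/2$, and $\tau$ has the same conditional distribution given $\mathcal F_n$ as given $X$. If $\delta>0$ is fixed, then \eqref{eq_liminf} implies $\hat c_t+\delta\ge c_t(X)$ eventually, which proves the claim. For any choice of $\delta\ge0$, \eqref{eq_liminf} implies
\[
\limsup\PP(t\tau>\hat c_t+\delta\mid\mathcal F_n)\le\PP(t\tau\ge c_t(X)\mid X).
\]
The right-hand side is at most $\alpha/2$ if there is no atom at $c_t(X)$. The marginal statement follows by bounded convergence.

(b) Let $c>c_t(X)$ and choose $\gamma>0$ with $c-\gamma>c_t(X)$. By Lemma~\ref{le_H},
\[
\liminf H_{a_t,b_{-t}}(c)\ge H_{X,t}(c-\gamma)>1-\alpha/2.
\]
Since $1/m\to0$, we eventually have $\hat c_t\le c$. Together with \eqref{eq_liminf}, this gives $\hat c_t\to c_t(X)$.

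We used only that the corrections $\epsilon$ and $1/m$ are non-negative and tend to zero, so they may be replaced by $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_opt}]
Fix $\gamma>0$. For almost every $x$, the set
\[
\{s:Q_t(s|x)-Q_{-t}(s|x)\le c_t(x)-\gamma\}
\]
is an interval or empty, and its endpoints are measurable in $x$. Given $X=x$, couple the outcomes by the copula of Theorem~\ref{th_ineq}(b) for this set. The resulting model is latently dependent, and the joint distribution of $X$ and $\tilde c_n$ is unchanged. In this model,
\[
\PP(t\tau>c_t(X)-\gamma\mid X)=1-H_{X,t}(c_t(X)-\gamma)=\alpha/2+\Delta(X),
\]
where $\Delta(X)>0$ almost surely and $\Delta$ does not depend on $n$. On the event $\{\tilde c_n\le c_t(X)-\gamma\}$ we thus have $\PP(t\tau>\tilde c_n\mid\mathcal F_n)\ge\alpha/2+\Delta(X)$. By the assumption on $\tilde c_n$, the probability of this event tends to zero.
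\end{proof}

\end{appendices}

\end{document}
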